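# ON THE NORMS FOR WHICH THE SAMPLE MEAN IS THE UNIQUE MAJORIZING ESTIMATOR OF A GAUSSIAN MEAN

Claude

*Autonomous unpublished manuscript*

An estimator is *majorizing* if, for all tolerances at once, it maximizes the worst-case probability of landing within the tolerance. Schulman and Vazirani showed that on the line the sample mean is the only majorizing estimator of a Gaussian mean. We ask for which norms this remains true in $\mathbb R^d$, the covariance being known. When $d\ge3$, no two tolerances single out the sample mean, whatever the norm. Nevertheless we show that in every dimension $d\ge2$, for an open dense set of norms, finitely many tolerances do.

Uniqueness also holds for every polytope norm, and for every norm when $d\le3$. For independent coordinates and $\ell_p$ error, it fails exactly when $2\le p<\infty$ and at least three variances are smaller than the largest. For independent coordinates and smooth, positively curved, unconditional norms we give an exact geometric criterion, and we show that the criterion is false without unconditionality.

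*Mathematics Subject Classification:* 62C15, 62C20, 52A21

## 1. Introduction

A sampling algorithm is judged by the probability that its answer lies within a prescribed tolerance of the truth. Schulman and Vazirani [14] built a theory of parametric estimation on this criterion. They proved that the sample mean of a spherical Gaussian is optimal at every Euclidean tolerance, in every dimension. On the line they proved that no other estimator is.

An algorithm that estimates several quantities needs a norm in which to state its tolerance, and that norm is often not Euclidean. Asking that every quantity be accurate leads to $\ell_\infty$, and asking for a small total error leads to $\ell_1$. The optimality of the sample mean does not depend on this choice. We study how its *uniqueness* depends on it.

There is reason to expect trouble. By Stein's phenomenon [15, 4, 11], in dimension three and higher one can beat the mean at any single tolerance by shrinking it toward a point. What is not clear is whether one shrinkage can serve all tolerances.

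Our main result is that for a typical norm it cannot, in any dimension. Each tolerance assigns a quadratic cost to a small bias. For a typical norm, finitely many of these quadratic forms already point in so many directions that every shrinkage loses at one of them. For an unconditional norm the forms are all diagonal, and this obstruction is absent. There the outcome is decided at very large and very small tolerances, and we determine it for polytopes, for $\ell_p$, and for smooth positively curved norms.

## 2. The model and our results

We draw $n$ samples from a Gaussian on $\mathbb R^d$ with unknown mean $\theta$ and known positive definite covariance. Estimators may be randomized, and $T$ denotes the sample mean. Given a norm $N$, the quality of an estimator $S$ at tolerance $r>0$ is
$$Q_S^r=\inf_\theta P_\theta\big(N(S-\theta)\le r\big).$$

The mean is sufficient, and a linear change of variables makes its covariance the identity. This change acts on norms as a homeomorphism. We therefore work in the *standard form*: there is one sample $X=\theta+Z$, and $Z$ has the standard Gaussian law $\gamma$. We also write $\gamma$ for the density. The unit ball of $N$ is $K$, and $|\cdot|$ is the Euclidean norm. We write $S=X+g$, and $E_x$ for expectation given $X=x$, which does not depend on $\theta$.

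We have $Q_S^r\le Q_T^r=\gamma(rK)$ for every $S$. Indeed, under a centered Gaussian prior of covariance $t^2I$, Anderson's inequality [2] bounds the success probability of any estimator by $\gamma(r\sqrt{1+t^{-2}}\,K)$, and we may let $t\to\infty$. Thus $S$ is majorizing exactly when, for every $r>0$,
$$P_\theta(Z+g\in rK)\ge\gamma(rK)\quad\text{for all }\theta. \tag{1}$$

**Definition 1.** A set $\mathcal R$ of tolerances *determines the mean* if every estimator that satisfies (1) for all $r\in\mathcal R$ equals $T$ almost surely. We say that $T$ is *beaten on* $\mathcal R$ if some nonrandomized estimator satisfies (1) strictly for every $\theta$ and every $r\in\mathcal R$.

So $T$ is the unique majorizing estimator if and only if $(0,\infty)$ determines the mean. We give the set of norms the topology of uniform convergence on the unit sphere.

**Theorem 2.** *For every $d\ge2$ there are a number $J$ and an open dense set of norms on $\mathbb R^d$, for each of which some set of at most $J$ tolerances determines the mean. In particular, the norms for which $T$ is not the unique majorizing estimator form a nowhere dense set.*

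Call $N$ *unconditional* if, in standard form, it is unchanged by changing the signs of coordinates. This includes unconditional norms applied to independent coordinates of any variances.

**Theorem 3.** *Let $d\ge3$. For every norm, $T$ is beaten on every set of two tolerances. For every unconditional norm, $T$ is beaten on every interval $(0,R]$.*

Rescaling $N$ only relabels the tolerances, so we may assume that $\max_{|z|=1}N(z)=1$. A *contact point* is a unit vector $u$ with $N(u)=1$.

**Theorem 4.** *The mean is the unique majorizing estimator if $K$ is a polytope. The same holds if the contact points span a subspace of codimension at most two, and hence for every norm when $d\le3$.*

If $N$ is $C^2$ away from the origin, let $H(z)$ be the Hessian of $N^2/2$. Call $N$ *regular* if it is $C^3$ away from the origin and $H$ is positive definite there. At a contact point $u$, the nonnegative function $|z|^2-N(z)^2$ vanishes, so $H(u)\preceq I$ and $H(u)u=u$. The *free space* of a regular norm is the orthogonal complement of the span of the kernels of $I-H(u)$, over all contact points $u$. It is orthogonal to the contact points, and to the directions in which $K$ osculates its inscribed ball.

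**Theorem 5.** *Let $N$ be regular. If its free space has dimension at most two, then $T$ is the unique majorizing estimator. If the dimension is at least three and $N$ is unconditional, then $T$ is beaten on $(0,\infty)$.*

**Theorem 6.** *Let the coordinates of the samples be independent, and measure error in $\ell_p$, $1\le p\le\infty$. If $2\le p<\infty$ and at least three variances are smaller than the largest, then $T$ is beaten on $(0,\infty)$. In all other cases $T$ is the unique majorizing estimator.*

Unconditionality cannot be dropped from Theorem 5.

**Corollary 7.** *For every $d\ge4$ there is a dense set of regular norms whose free space has dimension $d-1$ and for which $T$ is the unique majorizing estimator.*

### Universal domination

Hwang [10] showed that improving on an estimator at all tolerances is equivalent to improving on it for all nondecreasing penalties. The work closest to ours is that of Brown and Hwang [7], which concerns ellipsoidal $K$. They proved that the mean cannot be improved in this sense when $K$ is a Euclidean ball. They also gave ellipsoids for which it can be, some already in dimension four. The case $p=2$ of Theorem 6 lies in their setting, and our use of large tolerances in Section 4 is in the spirit of their result for the ball.

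For general norms, minimax properties of the mean are studied in [8, 12], and the criterion of [14] is pursued for other distributions in [1]. We know of no earlier treatment of uniqueness for non-ellipsoidal norms.

### Recurrence and families of losses

Our uniqueness proofs use Blyth's method of spreading priors [3], with a different prior for each tolerance. Brown [5] related admissibility to the recurrence of a diffusion. From that viewpoint, Theorem 2 exploits the fact that a diffusion with enough radial anisotropy is recurrent in any dimension. This goes back to Gilbarg and Serrin [9], and Peres, Popov and Sousi [13] give versions for walks that choose among finitely many step laws. Simultaneous improvement for a family of weighted losses was studied by Brown [6]. Lemma 15 is a statement of that kind, for which we give a direct construction.

## 3. Finitely many tolerances determine the mean for a typical norm

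Below, $c$ and $C$ denote positive constants whose values may change. Define
$$A_r=\int_{rK}(I-zz^{\mathsf T})\,d\gamma=\int_{rK^c}(zz^{\mathsf T}-I)\,d\gamma=\int_{\partial(rK)}\nu z^{\mathsf T}\gamma\,d\sigma, \tag{2}$$
where $\nu$ is the outer unit normal and $\sigma$ is surface measure.

This matrix is positive definite. To see it, take a unit vector $e$, and let $q(t)$ be the $(d-1)$-dimensional Gaussian measure of the section of $rK$ at $\langle z,e\rangle=t$. The function $q$ is even, log-concave and nonconstant. With $\varphi$ the standard normal density,
$$e^{\mathsf T}A_re=\int(1-t^2)\big(q(t)-q(1)\big)\varphi(t)\,dt>0.$$
The function $v\mapsto\gamma(rK-v)$ is even and log-concave, and its Hessian at $0$ is $-A_r$. Hence
$$\gamma(rK)-\gamma(rK-v)\ge c_r\min(|v|^2,1). \tag{3}$$

Let $\mathcal P$ be the set of symmetric matrices $Y$ with $I\preceq Y\preceq2dI$. Say that symmetric matrices $A_1,\dots,A_J$ are *surrounding* if, for some invertible $B$, the set $B\mathcal PB^{\mathsf T}$ lies in the interior of the convex cone that they generate.

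In that case the $A_j$ span the symmetric matrices, so there are linear functionals $\Lambda'_j$ with $\sum_j\Lambda_j'(Y)A_j=Y$. Every interior point of the cone is a combination with strictly positive coefficients. Extending these coefficients locally by $\Lambda'$ and using a partition of unity, we get smooth functions $\Lambda_j>0$ on a neighborhood of $B\mathcal PB^{\mathsf T}$ with
$$\sum_j\Lambda_j(Y)A_j=Y.$$
By compactness, the property of being surrounding survives small perturbations of the $A_j$. It also survives multiplying them by positive numbers.

**Lemma 8.** *Suppose that $A_{r_1},\dots,A_{r_J}$ are surrounding. For every large $R$ there are a positive integrable function $\omega$ and smooth functions $\pi_1,\dots,\pi_J$ on $\mathbb R^d$ with the following properties, the constants being independent of $R$.*

(a) *$\omega(x+y)\le C(1+|y|)^{d+1}\omega(x)$, and $\omega\to1$ pointwise as $R\to\infty$.*

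(b) *$c\,\omega\le\pi_j\le C\omega$, and $|D\pi_j|+|D^2\pi_j|\le C\omega/R$.*

(c) *$\int|\beta|^2/\omega\to0$ as $R\to\infty$, where*
$$\beta(x)=\sum_j\int_{r_jK}\big(\nabla\pi_j(x-z)+z\,\pi_j(x-z)\big)\,d\gamma(z).$$

**Proof.** We first write $\beta$ as a divergence. For a function $\pi$, put
$$\mathcal M_j\pi(x)=\int_{r_jK}\Big(\pi(x-z)\,I-zz^{\mathsf T}\int_0^1\pi(x-tz)\,dt\Big)d\gamma(z).$$
This is convolution with a compactly supported, symmetric-matrix-valued measure of total mass $A_{r_j}$. We have $\int_{r_jK}z\,d\gamma=0$ and $\pi(x-z)-\pi(x)=-\int_0^1\langle z,\nabla\pi(x-tz)\rangle dt$. Therefore
$$\beta=\operatorname{div}\sum_j\mathcal M_j\pi_j .$$

Next we find a matrix field without divergence. Let $s=d-\frac32$ and
$$m_0(\xi)=I+2s\,\frac{I+\xi\xi^{\mathsf T}}{1+|\xi|^2}.$$
Its eigenvalues lie in $[1,2d-2]$, so $m_0(\xi)\in\mathcal P$. After multiplication by $(1+|\xi|^2)^{-s/2}$, its two terms have divergences $-s$ and $2s(d-1-s)=s$ times the vector $(1+|\xi|^2)^{-s/2-1}\xi$. So $(1+|\xi|^2)^{-s/2}m_0(\xi)$ is divergence free.

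With $\xi=B^{-1}x$ and $R_1=R^{2d}$, set
$$m(x)=B\,m_0(\xi/R)B^{\mathsf T},\qquad \omega(x)=\Big(1+\frac{|\xi|^2}{R^2}\Big)^{-s/2}\Big(1+\frac{|\xi|^2}{R_1^2}\Big)^{-1}.$$
Since $d<s+2<d+1$, the function $\omega$ is integrable and (a) holds. Only the last factor of $\omega$ contributes to $\operatorname{div}(\omega m)$, so
$$|\operatorname{div}(\omega m)|\le C\omega/(R_1+|x|). \tag{4}$$

It remains to solve $\sum_j\mathcal M_j\pi_j=\omega m$ to high accuracy. Say that $f$ has *order* $k$ if $|D^if(x)|\le C_i\,\omega(x)(R+|x|)^{-k-i}$ for all $i\ge0$, uniformly in $R$. The operator $\mathcal M_j-A_{r_j}$ is convolution with a compactly supported measure of total mass zero. By (a) and the mean value theorem, it raises the order by one.

Start with $\pi_j=\omega\,\Lambda_j(m)$. These functions have order $0$ and are at least $c\,\omega$. The residual
$$e=\sum_j\mathcal M_j\pi_j-\omega m=\sum_j(\mathcal M_j-A_{r_j})\pi_j$$
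has order $1$. Replacing each $\pi_j$ by $\pi_j-\Lambda'_j(e)$ changes the residual to $-\sum_j(\mathcal M_j-A_{r_j})\Lambda'_j(e)$, whose order is one higher. Do this $d$ times. The total correction has order $1$, so (b) holds for large $R$.

Now $\beta=\operatorname{div}(\omega m)+\operatorname{div}e$, where $e$ has order $d+1$. Using (4) and $\omega\le\min\big(1,C(R/|x|)^s\big)$, we get
$$\int\frac{|\beta|^2}{\omega}\le C\int\frac{R^s\,dx}{|x|^s(R_1+|x|)^2}+C\int\frac{dx}{(R+|x|)^{2d}}\le C\big(R^sR_1^{-1/2}+R^{-d}\big)\to0.\qquad∎$$

**Lemma 9.** *If $A_{r_1},\dots,A_{r_J}$ are surrounding, then $\{r_1,\dots,r_J\}$ determines the mean.*

**Proof.** Multiply (1) at $r_j$ by $\pi_j(\theta)$, integrate over $\theta$, and sum over $j$. The result is
$$\int E_x\big[\rho_x(g)-\rho_x(0)\big]dx\ge0,\qquad \rho_x(v)=\sum_j\int_{r_jK}\pi_j(x+v-z)\,\gamma(z-v)\,dz. \tag{5}$$
Write $\rho_x(v)=\sum_j\pi_j(x)\gamma(r_jK-v)+\Delta_x(v)$. By (a) and (b), the function $y\mapsto(\pi_j(x+y)-\pi_j(x))\gamma(y)$ and its first two derivatives are bounded by $C\omega(x)/R$. The same bound therefore holds for $\Delta_x$ and its first two derivatives. Also $\nabla\Delta_x(0)=\nabla\rho_x(0)=\beta(x)$.

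For large $R$, inequality (3) now gives
$$\rho_x(v)-\rho_x(0)\le\begin{cases}\langle\beta(x),v\rangle-c\,\omega(x)|v|^2,&|v|\le1,\\-c\,\omega(x),&|v|>1.\end{cases}$$
In both cases the right side is at most $C|\beta|^2/\omega-\frac c2\,\omega\min(|v|^2,1)$. So (5) implies
$$\int\omega(x)\,E_x\min(|g|^2,1)\,dx\le C\int|\beta|^2/\omega .$$
Let $R\to\infty$. By (a), (c) and Fatou's lemma, $g=0$ almost surely. ∎

**Proof of theorem 2.** Enclose $\mathcal P$ in the interior of a polytope of positive definite matrices, and write each vertex as a sum of rank-one matrices. This yields pairwise nonparallel vectors $v_1,\dots,v_J$ such that $\mathcal P$ is interior to the cone generated by the $v_jv_j^{\mathsf T}$. The number $J$ depends only on $d$.

Consider the norms that have $J$ tolerances with surrounding matrices. They form an open set, because $A_r$ depends continuously on $K$. By Lemma 9, it suffices to show that this set is dense.

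Fix a normalized $K$, a contact point $u$, and $\delta\in(0,\frac12)$. The support function $h_K$ equals $1$ at $u$. The set $\mathcal P$ is invariant under rotations, so after a rotation of the $v_j$ and changes of sign we may assume that every $\langle v_j,u\rangle>0$. Let
$$B=uu^{\mathsf T}+\tau(I-uu^{\mathsf T}),\qquad u_j=Bv_j/|Bv_j|.$$
For small $\tau>0$ we have $h_K(u_j)<1+\delta$ for all $j$. The matrices $u_ju_j^{\mathsf T}$ are surrounding. We will cut $K$ slightly so that each of them dominates at one tolerance.

Take a large integer $k$. Let $\mathcal N_j$ be a set of $k^j$ unit vectors very close to $u_j$, all with $h_K<1+\delta$, and with no two of the chosen vectors parallel. For large $R$ define
$$K_R=K\cap\bigcap_{j=1}^J\ \bigcap_{\nu\in\mathcal N_j}\big\{z:\ |\langle\nu,z\rangle|\le(1-\delta)(1+j^2/R^2)\big\}.$$
Then $\frac{1-\delta}{1+\delta}K\subseteq K_R\subseteq K$.

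Fix $t>0$, and put $a=R\sqrt t$ and $r=a/(1-\delta)$. The complement of $rK_R$ is the union of the complement of $rK$ and the halfspaces $\pm\langle\nu,z\rangle>a(1+j^2/R^2)$. For some $\kappa>0$ independent of $R$, the complement of $rK$ lies in $\{|z|\ge(1+\kappa)a\}$, and so does the intersection of any two of the halfspaces. The integral of $1+|z|^2$ over that region, against $\gamma$, is $o(a\varphi(a))$ as $R\to\infty$. For a single halfspace,
$$\int_{\langle\nu,z\rangle>b}(zz^{\mathsf T}-I)\,d\gamma=b\,\varphi(b)\,\nu\nu^{\mathsf T}.$$
So by (2),
$$\lim_{R\to\infty}\frac{A_r(K_R)}{2a\varphi(a)}=\sum_{j=1}^Je^{-tj^2}\sum_{\nu\in\mathcal N_j}\nu\nu^{\mathsf T}.$$

For $t=(\ln k)/(2i)$, the total weight of group $j$ is
$$k^{j-j^2/(2i)}=k^{i/2}\,k^{-(j-i)^2/(2i)}.$$
Group $i$ thus outweighs every other group by a factor of at least $k^{1/(2J)}$. Choose $k$ large, then each $\mathcal N_j$ close to $u_j$, and then $R$ large. We obtain tolerances $r_1,\dots,r_J$ for which a positive multiple of $A_{r_i}(K_R)$ is as close as we wish to $u_iu_i^{\mathsf T}$. These matrices are surrounding. Since $\delta$ was arbitrary, density follows. ∎

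**Proof of corollary 7.** Regular norms are dense. Given a normalized regular norm $N$ with contact point $u$, and $\eta>0$, put
$$N_\eta^2=\big(N^2+\eta\langle z,u\rangle^2\big)/(1+\eta).$$
This norm is regular, and its only contact points are $\pm u$. Its Hessian $H(u)$ is at most $I/(1+\eta)$ on $u^\perp$, so its free space is $u^\perp$. Such norms are therefore dense. Those among them that lie in the open dense set of Theorem 2 are still dense. ∎

## 4. Uniqueness from very large and very small tolerances

In this section $S=X+g$ is majorizing. Large tolerances will confine $g$ to a subspace, and small tolerances will show that the subspace cannot have dimension one or two. Write $b(z,\tau)$ for a Euclidean ball. For $\tau\le1\le t$,
$$\gamma(b(z,\tau))\ge c\,\tau^de^{-|z|^2/2},\qquad\gamma\{|z|\ge t\}\le Ct^de^{-t^2/2}. \tag{6}$$

**Observation 10.** *Suppose that $g$ lies in a Borel set $\mathcal G$ with positive probability. Then there is $c>0$ such that every ball $b$ of radius at most $1$ admits a $\theta$ with $P_\theta(Z\in b,\ g\in\mathcal G)\ge c\,\gamma(b)$.*

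**Proof.** Choose a bounded set $F$ with $\mu=\int_FP(g\in\mathcal G\mid X=x)\,dx>0$. The integral over $\theta$ of $P_\theta(X\in F,\,Z\in b,\,g\in\mathcal G)$ equals $\mu\,\gamma(b)$. The integrand vanishes outside $F-b$, whose volume is bounded independently of $b$. ∎

**Lemma 11.** *Suppose that $g$ lies almost surely in a subspace $W$. Let $D\supsetneq K$ be a closed symmetric convex set with $D+W=D$, and let $z^*$ be a point of the closure of $D\setminus K$ nearest to the origin. If $\langle a,\cdot\rangle\le1$ on $K$ and $\langle a,z^*\rangle\ge1$, then $\langle a,g\rangle=0$ almost surely.*

**Proof.** Suppose not. After replacing $a,z^*$ by $-a,-z^*$ if necessary, there is $\eta>0$ such that $g$ lies in $\mathcal G=\{v:\langle a,v\rangle\ge3\eta\}$ with positive probability.

We have $Z\in rD$ if and only if $Z+g\in rD$. So (1) and (6) give, for large $r$ and all $\theta$,
$$P_\theta(Z\in rD,\ Z+g\notin rK)\le\gamma(rD\setminus rK)\le Cr^de^{-r^2|z^*|^2/2}.$$
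Fix $\tau\le1$ with $b(0,\tau)\subseteq\eta K$. The ball $b=b((r-\eta)z^*,\tau)$ lies in $rD$. For $z\in b$ and $v\in\mathcal G$ we have $\langle a,z+v\rangle\ge r+\eta$, so $z+v\notin rK$. By Observation 10, the left side above is at least $c\,e^{-(r-\eta)^2|z^*|^2/2}$ for some $\theta$. This is a contradiction for large $r$. ∎

Take $W=D=\mathbb R^d$ and $a=z^*=u$, where $u$ is a contact point. The hyperplane $\langle u,\cdot\rangle=1$ supports $K$, because it is the only hyperplane supporting the inscribed ball at $u$. We conclude:

**Corollary 12.** *For each contact point $u$, $\langle u,g\rangle=0$ almost surely.* ∎

**Lemma 13.** *If $N$ is regular, then $g$ lies almost surely in the free space.*

**Proof.** Let $u$ be a contact point and let $H(u)e=e$. Suppose that $\langle g,e\rangle$ is not almost surely zero. After a change of sign of $e$, there is $\eta>0$ such that $g$ lies with positive probability in
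$$\mathcal G=\{v\perp u:\ \langle v,e\rangle\ge4\eta,\ |v|\le1/\eta\}.$$

For large $r$, put $s=r^{-2/3}$ and $y=(u+se)/N(u+se)$. By Taylor's theorem,
$$|u+se|^2-N(u+se)^2=O(s^3),\qquad\nabla(N^2/2)(u+se)=u+se+O(s^2).$$
Hence $|y|=1+O(s^3)$, and $\langle\nabla N(y),v\rangle\ge3\eta s$ for $v\in\mathcal G$. Since $|\nabla N|\le1$, every $z\in b((r-\eta s)y,\eta s)$ and $v\in\mathcal G$ satisfy
$$N(z+v)\ge\langle\nabla N(y),z+v\rangle\ge r+\eta s.$$

The center of this ball has length at most $r-\eta s/2$. By Observation 10 and (6), the failure probability at some $\theta$ is at least $c\,s^d\exp(-r^2/2+\eta r^{1/3}/2)$. But (1) bounds it by $Cr^de^{-r^2/2}$, a contradiction. ∎

**Lemma 14.** *If $g$ lies almost surely in a subspace $W$ of dimension at most two, then $g=0$ almost surely.*

**Proof.** Assume $W\ne0$. Write $x=(y,w)\in W^\perp\times W$ and $\langle w\rangle_R=(R^2+|w|^2)^{1/2}$. For $0<\delta\le\frac1{32}$ and $R\ge32$, let
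$$p(w)=\langle w\rangle_1^{-2\delta}R^2\langle w\rangle_R^{-2},\qquad p^*(w)=\sup_{v\in W}p(w+v)e^{-|v|^2/4}.$$
We have $\ln(\langle w\rangle_R/\langle w+v\rangle_R)\le|v|(1+|v|)/\langle w\rangle_R$, and likewise with $1$ in place of $R$. Thus
$$p(w+v)\le p(w)e^{a|v|(1+|v|)},\qquad a=\frac{2\delta}{\langle w\rangle_1}+\frac2{\langle w\rangle_R}\le\frac18 .$$
It follows that $p\le p^*\le p\,e^{2a^2}$. Because $\dim W\le2$,
$$\int_W(p^*-p)\le C\int_Wp\,a^2\le C(\delta+R^{-2\delta}). \tag{7}$$

Let $\pi(x)=\chi(y)p(w)$, where $\chi\ge0$ is continuous with compact support. Integrating (1) against $\pi$ gives
$$\int E_x\int_{rK}\pi(x+g-z)\,\gamma(z-g)\,dz\,dx\ge\gamma(rK)\int\pi .$$
Divide by $\gamma(rK)$ and let $r\to0$. The function $\sup_\theta\pi(\theta)\gamma(x-\theta)$ is integrable in $x$, so dominated convergence gives
$$\int E_x\big[\pi(x+g)e^{-|g|^2/2}\big]dx\ge\int\pi .$$
Since $g\in W$, the bracket is at most $\chi(y)p^*(w)e^{-|g|^2/4}$. Therefore
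$$\int\chi\,p^*\,E_x\big[1-e^{-|g|^2/4}\big]\,dx\le\int\chi\cdot\int_W(p^*-p).$$
Let $\delta\to0$ and $R\to\infty$ so that $R^{-2\delta}\to0$. Then $p^*\ge p\to1$ pointwise, and the right side tends to zero by (7). Fatou's lemma completes the proof, as $\chi$ was arbitrary. ∎

**Proof of theorem 4.** The statement about contact points follows from Corollary 12 and Lemma 14.

Let $K=\{z:\langle a_i,z\rangle\le1\text{ for all }i\}$ be a polytope, with the finite list of $a_i$ closed under negation. Let $W$ be the smallest subspace that contains $g$ almost surely, and suppose $W\ne0$. Let $D$ be the set defined by those constraints for which $a_i\perp W$. It is unbounded, so $D\neq K$.

Every point of $D\setminus K$ violates a constraint with $a_i\not\perp W$. Hence $\langle a_i,z^*\rangle\ge1$ for one such $i$. By Lemma 11, $g\perp a_i$ almost surely, which contradicts the minimality of $W$. ∎

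## 5. Beating the mean at many tolerances at once

We need a vector field whose divergence stays positive however its three terms are weighted. The idea is to spread a bump along one coordinate at a time. Each step multiplies the mass by a fixed factor, and multiplies the volume by a much larger one.

**Lemma 15.** *For every $M\ge1$ there are a field $U:\mathbb R^3\to\mathbb R^3$ of class $C^3$ and a bounded function $h>0$ such that $h(x+y)\le e^{2|y|}h(x)$,*
$$\sum_{i=1}^3a_i\,\partial_iU_i\ge h\quad\text{for all }a\in[1,M]^3,$$
*and $|U|^2+|DU|+|D^2U|+|D^3U|\le Ch$.*

**Proof.** Let $F(t)=1/(1+e^{-t})$ and $\phi=F'=F(1-F)$. Then $\phi$ decreases in $|t|$, $|\phi'|\le\phi$, the higher derivatives of $\phi$ are $O(\phi)$, and $F(-|t|)\le2\phi(t)$.

Put $L=(4M)^3$, and let $i_0,i_1,\dots$ run cyclically through $1,2,3$. Start with $\ell_0=(1,1,1)$, and obtain $\ell_{k+1}$ from $\ell_k$ by multiplying entry $i_k$ by $L$. With $i=i_k$, define
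$$\rho_k(x)=\prod_{j=1}^3\frac{\phi(x_j/\ell_{k,j})}{\ell_{k,j}},\qquad V_k(x)=\Big[F\Big(\frac{x_i}{\ell_{k,i}}\Big)-F\Big(\frac{x_i}{\ell_{k+1,i}}\Big)\Big]\prod_{j\ne i}\frac{\phi(x_j/\ell_{k,j})}{\ell_{k,j}}\ e_i .$$
The $i$th component of $V_k$ has $x_i$-derivative $\rho_k-\rho_{k+1}$. Moreover
$$\rho_k\le L^{-k},\qquad\rho_k\le L\rho_{k+1},\qquad|\nabla\rho_k|\le2\rho_k,\qquad|V_k|\le2\ell_{k+1,i}\,\rho_{k+1}.$$
All entries of $\ell_k$ and $\ell_{k+1}$ are comparable to $L^{k/3}$, with constants depending only on $L$. So $|V_k|\le CL^{k/3}\rho_{k+1}$, and the derivatives of $V_k$ of orders one to three are at most $C\rho_{k+1}$.

Set
$$U=\sum_{k\ge0}(2M)^kV_k,\qquad h=\tfrac12\sum_{k\ge0}(2M)^k\rho_k.$$
The series converge uniformly, together with the derivatives just estimated. This gives the claims about $h$ and about $DU,D^2U,D^3U$. Next,
$$\sum_ia_i\partial_iU_i=\sum_ka_{i_k}(2M)^k(\rho_k-\rho_{k+1})\ge\sum_k\big((2M)^k-M(2M)^{k-1}\big)\rho_k=h.$$
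Finally, by the Cauchy–Schwarz inequality,
$$|U|^2\le C\sum_k(2M)^k\rho_{k+1}\cdot\sum_k(2M)^kL^{2k/3}L^{-k}\le Ch,$$
because $2ML^{-1/3}=\frac12$. ∎

Now single out three coordinates and write $z=(y,w)$ with $w\in\mathbb R^3$. Let $A'_r$ be the corresponding $3\times3$ block of $A_r$, and let $\nu_w$ be the corresponding part of the normal. Put
$$\mathcal E_r=\int_{\partial(rK)}|\nu_w|\,|w|^2e^{|w|}\,\gamma\,d\sigma .$$

**Lemma 16.** *Suppose there are an invertible $3\times3$ matrix $B$, a constant $M\ge1$ and numbers $\alpha_r>0$ such that, for all $r\in\mathcal R$, the matrix $B^{\mathsf T}A'_rB$ is diagonal with entries in $[\alpha_r,M\alpha_r]$, and $\mathcal E_r\le M\alpha_r$. Then $T$ is beaten on $\mathcal R$.*

**Proof.** Constants in this proof depend only on $B$ and $M$. For small $\delta>0$ put
$$U_\delta(w)=\delta^2B\,U(\delta B^{\mathsf T}w),\qquad h_\delta(w)=\delta^3h(\delta B^{\mathsf T}w).$$
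By Lemma 15,
$$\operatorname{tr}(A'_r\,DU_\delta)\ge\alpha_rh_\delta,\qquad|D^2U_\delta|\le C\delta h_\delta,\qquad h_\delta(w+w')\le e^{C\delta|w'|}h_\delta(w). \tag{8}$$
Also, $U_\delta$ and its first three derivatives are at most $C\delta^2$, and the product of any two of them is at most $C\delta h_\delta$.

The map $(y,w)\mapsto(y,w+U_\delta(w))$ is a diffeomorphism when $\delta$ is small. Let the estimator $S$ be its inverse. Fix $\theta$, let $\theta'$ be its $w$-part, and put $f(w)=U_\delta(\theta'+w)$. Then $S-\theta\in rK$ if and only if $Z\in\Psi(rK)$, where $\Psi(y,w)=(y,w+f(w))$.

The cofactor matrix of a Jacobian is divergence free, so
$$\partial_t\big[\gamma(y,w+tf)\det(I+tDf)\big]=\operatorname{div}_w\big[\gamma(y,w+tf)\operatorname{adj}(I+tDf)\,f\big].$$
Integrating over $t\in[0,1]$ and over $rK$ gives
$$P_\theta(S-\theta\in rK)-\gamma(rK)=\int_{\partial(rK)}\langle G(w),\nu_w\rangle\,\gamma\,d\sigma, \tag{9}$$
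where
$$G(w)=\int_0^1e^{-t\langle w,f\rangle-t^2|f|^2/2}\operatorname{adj}(I+tDf)\,f\,dt .$$

Every term of $G-f$, and of its first two derivatives, contains at least two factors from among $f$ and its first three derivatives. These derivatives of $G-f$ are therefore bounded by $C\delta\,h_\delta(\theta'+w)(1+|w|)^3e^{C\delta^2|w|}$. Together with (8), this gives, for small $\delta$,
$$|DG(0)-DU_\delta(\theta')|\le C\delta h_\delta(\theta'),\qquad|D^2G(w)|\le C\delta h_\delta(\theta')e^{|w|}.$$

Expand $G$ about $0$ in (9). The constant term contributes nothing, since $K$ is symmetric. By (2), the linear term contributes $\operatorname{tr}(A'_rDG(0))$. The remainder contributes at most $C\delta h_\delta(\theta')\mathcal E_r$ in absolute value. Since $|A_r'|\le C\alpha_r$, the quantity (9) is at least $(1-C\delta)\alpha_rh_\delta(\theta')$. One small $\delta$ makes this positive for all $\theta$ and all $r\in\mathcal R$. ∎

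**Proof of theorem 3.** Two positive definite matrices can be diagonalized by a common congruence, so Lemma 16 applies to any two tolerances.

If $N$ is unconditional, every $A_r$ is diagonal. Its diagonal entries are positive, continuous in $r$, and asymptotic to $c\,r^d$ as $r\to0$. On $(0,R]$ we also have $\mathcal E_r\le Cr^{d+1}$. So Lemma 16 applies with $B=I$ and $\alpha_r=c\,r^d$. ∎

## 6. Smooth unconditional norms and $\ell_p$

It remains to control large tolerances. We write $\asymp$ for equality up to constant factors.

**Lemma 17.** *Let $N$ be unconditional, normalized, and $C^2$ away from the origin. Suppose that three coordinates $w$ satisfy the following conditions.*

(i) *At every contact point $u$ we have $w=0$, and the $w$-block of $H(u)$ is strictly smaller than $I$.*

(ii) *For some $p\ge2$, each of the three coordinates satisfies $|\partial_iN|\asymp|w_i|^{p-1}$ on $\partial K$.*

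*Then $T$ is beaten on $(0,\infty)$.*

**Proof.** We check the hypotheses of Lemma 16 with $B=I$. The range $r\le1$ was handled in the proof of Theorem 3, so let $r\ge1$.

By unconditionality $w_i\nu_i\ge0$. Rescale the integrals to $\partial K$, and put $d\mu_r=e^{-r^2|z|^2/2}d\sigma$ there. By (2) and (ii),
$$(A'_r)_{ii}\asymp r^{d-p}\int|rw_i|^p\,d\mu_r,\qquad\mathcal E_r\le Cr^{d-p}\int|rw|^{p+1}e^{r|w|}\,d\mu_r. \tag{10}$$

Let $\Gamma=\partial K\cap\{w=0\}$. When $d=4$ this is a pair of points, and we give it counting measure. For small $\eta$, the part of $\partial K$ where $|w|<\eta$ is parametrized by $(\xi,w)\mapsto(t(\xi,w)\xi,\,w)$ with $\xi\in\Gamma$. This is a $C^1$ diffeomorphism whose Jacobian is bounded above and below.

Since $N$ is even in $w$, the equation $N(t\xi,w)=1$ gives $t^2=1-w^{\mathsf T}H(\xi)w+o(|w|^2)$ uniformly in $\xi$, where the $w$-block of $H$ is meant. Thus
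$$|z|^2=|\xi|^2+|w|^2-|\xi|^2\,w^{\mathsf T}H(\xi)w+o(|w|^2).$$
Use (i) and compactness, and decrease $\eta$ if needed. We obtain $\kappa>0$ and a neighborhood $\Omega$ of the contact points in $\Gamma$ such that
$$|\xi|^2+\kappa|w|^2\le|z|^2\le|\xi|^2+2|w|^2\qquad(\xi\in\Omega,\ |w|<\eta).$$

Put $I_r=r^{-3}\int_\Omega e^{-r^2|\xi|^2/2}\,d\xi$, and substitute $w=w'/r$. The upper bound on $|z|^2$, used for $|w'|<\eta$, shows that the first integral in (10) is at least $cI_r$. The lower bound shows that this patch contributes at most $CI_r$ to each integral in (10).

Outside the patch, $|z|\ge1+\kappa'$ for some $\kappa'>0$. The contribution from there is at most $Ce^{Cr-r^2(1+\kappa')^2/2}$. This is at most $CI_r$, because $I_r\ge c\,r^{-3}e^{-r^2(1+\kappa'/2)^2/2}$. So we may take $\alpha_r=c\,r^{d-p}I_r$. ∎

**Proof of theorem 5.** The first assertion follows from Lemmas 13 and 14.

For the second, the free space is invariant under all changes of sign, so it is spanned by coordinate vectors. Choose three of them. Contact points are orthogonal to the free space. A unit vector $e$ in the free space with $e^{\mathsf T}H(u)e=1$ would lie in the kernel of the positive semidefinite matrix $I-H(u)$, which is impossible. This proves (i).

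The function $\partial_i(N^2/2)$ vanishes where $w_i=0$. Its derivative in $w_i$ is a diagonal entry of $H$, which is bounded above and below by positive constants. This proves (ii) with $p=2$, and Lemma 17 applies. ∎

**Proof of theorem 6.** In standard form, $N(z)=\|(\sigma_1z_1,\dots,\sigma_dz_d)\|_p$, where the $\sigma_i$ are proportional to the standard deviations. For $p=1$ and $p=\infty$ the unit ball is a polytope, and Theorem 4 applies.

For $1<p<2$, Hölder's inequality shows that $N$ attains its maximum on the sphere where $|z_i|$ is proportional to $\sigma_i^{p/(2-p)}$. All sign patterns occur and no coordinate vanishes. So the contact points span $\mathbb R^d$, and Theorem 4 applies again.

Let $2\le p<\infty$, and scale so that $\max_i\sigma_i=1$. Then $N(z)\le|(\sigma_iz_i)_i|\le|z|$, and the contact points span exactly the coordinates with $\sigma_i=1$. If at most two coordinates remain, Theorem 4 gives uniqueness.

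Otherwise choose three coordinates with $\sigma_i<1$. The norm is $C^2$ away from the origin. Where $w=0$, the $w$-block of $H$ is $\operatorname{diag}(\sigma_i^2)$ if $p=2$, and is zero if $p>2$. On $\partial K$ we have $|\partial_iN|=\sigma_i^p|w_i|^{p-1}$. Both conditions of Lemma 17 hold. ∎

## 7. Discussion

We have not found a criterion that covers every norm. Corollary 7 shows that, for regular norms, the dimension of the free space is not enough. A general criterion would have to take account of the matrices $A_r$ at intermediate tolerances.

Theorem 2 is qualitative. The tolerances that we construct are large, and we have made no attempt to keep $J$ small. By Theorem 3, at least three tolerances are needed when $d\ge3$. We do not know whether three can suffice, or whether the least possible number must grow with the dimension.

Finally, with independent coordinates, $d\ge3$ and $\ell_\infty$ error, the mean is the unique majorizing estimator, yet it is beaten on every bounded range of tolerances. It would be useful to know how fast the possible gain on $(0,R]$ decays as $R$ grows.
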